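# INERTIAL STEPS OF PRESCRIBED LENGTH: CONVERGENCE THRESHOLDS AND ACCELERATION IN CONVEX MINIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularization method of Ha, Hieu and Muu uses inertial terms of prescribed length, and requires these lengths to be summable and negligible against the regularization parameter. We study longer steps for convex minimization in a Hilbert space, with a constant step size and unit relaxation. Consider the purely proximal form of the method, with one inertial term of length of order $n^{-q}$ and a quadratic regularization of order $n^{-p}$, $0<p<1$. If the solution set contains a plane, then from generic starting points the iterates converge strongly if and only if $q>p/2$. For the indicator function of a line, convergence to the selected solution generically requires $q>p$. Without regularization and starting from rest, one inertial term of well-chosen constant length gives the exact worst-case order $\log n/n^2$ for the best of $n$ iterates. Summable lengths, or several constant lengths in fixed proportions, cannot improve the order $1/n$.

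**Keywords.** Acceleration; Inertial method; Proximal contraction method; Regularization; Strong convergence.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C25.

## 1. INTRODUCTION

This paper concerns the following variational inclusion in a real Hilbert space $\mathscr H$:

$$\text{Find } u^*\in\mathscr H \text{ such that } 0\in\mathscr Au^*+fu^*. \tag{1.1}$$

We treat the case $\mathscr A=\partial\Gamma$, $f=\nabla\Theta$ with $\Gamma,\Theta$ convex. The solution set $\Omega$ then consists of the minimizers of $\Phi=\Gamma+\Theta$.

Zhang and Wang [1] solved (1.1) by a proximal contraction method. Hieu, Anh and Ha [2] obtained strong convergence by adding a regularization term $\alpha_n\mathscr F$ with $\mathscr F$ strongly monotone. In 2024, Ha, Hieu and Muu [3] added inertia:

$$\begin{cases} w_n=u_n+\sum_{i=1}^{\min\{n,N\}}\mu_{i,n}e_{n-i+1},\\ v_n=J^{\mathscr A}_{\lambda_n}\big(w_n-\lambda_n(fw_n+\alpha_n\mathscr Fw_n)\big),\\ y_n=w_n-v_n-\lambda_n(fw_n-fv_n),\\ u_{n+1}=w_n-r\sigma_ny_n,\quad \sigma_n=\min\{\sigma,\langle w_n-v_n,y_n\rangle/\|y_n\|^2\}.\end{cases} \tag{1.2}$$

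Here $e_n$ is the unit vector along $u_n-u_{n-1}$, and $e_n=0$ if $u_n=u_{n-1}$. They proved strong convergence under conditions that include

$$\mu_{i,n}/\alpha_n\to0,\qquad \sum_n\mu_{i,n}<\infty. \tag{1.3}$$

Most inertial methods bound the *coefficient* of $u_n-u_{n-1}$; see [4, 5] and, for accelerated methods with Tikhonov terms, [6, 7]. Method (1.2) prescribes the *length* of the inertial term, so the coefficient has no a priori bound. Under (1.3) the term can be handled as an arbitrary small error. We ask what it does when it is not small: how long may it be, and can it accelerate the method? To our knowledge, these questions have not been studied.

We take $r=\sigma=1$, a constant step $\lambda$ with $\lambda L\le1/2$, where $L$ is a Lipschitz constant of $f$, and $\mathscr Fu=u-u^g$ for a given point $u^g$.

The first answer depends on the shape of $\Omega$. Let $N=1$, and let $\alpha_n$ and $\mu_{1,n}$ be constant multiples of $n^{-p}$ and $n^{-q}$, with $0<p<1$. Then (1.3) requires $q>1$.

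- For the indicator function of a line, convergence to $P_\Omega u^g$ from generic starting points holds exactly when $q>p$ (Proposition 4.1).
- If $\Omega$ contains a plane and $\Theta=0$, strong convergence from generic starting points holds exactly when $q>p/2$, for every $\Gamma$. For general $\Theta$, the condition $q>p/2$ is necessary and $q>1/2$ is sufficient (Theorem 4.1).

Every convex problem can be given such a plane by adding two free variables. The inertial term may then be far longer than the regularization term.

For the second answer, let $\alpha_n=0$, start from $u_0=u_1$ within distance $R$ of $\Omega$, and measure the best objective gap among $n$ iterates.

- One inertial term of constant length, tuned to $n$ and $R$, has the exact worst-case order $R^2\log n/(\lambda n^2)$.
- Summable lengths cannot improve the order $1/n$. Neither can $N\ge2$ constant lengths in fixed positive proportions (Corollary 5.1).

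The first of these rates is a logarithmic factor away from that of FISTA [8]. Its interest is that it comes from a momentum of fixed length.

Three earlier ideas are related to ours. Dauchot and Démery [9] found a climbing state and an orbiting state for a self-propelled particle in a planar harmonic trap, and our two thresholds correspond to these states. Ver Steeg and Galstyan [10] use a constant-speed flow with logarithmic kinetic energy for sampling, and note that it cannot reverse in dimension one. Our Lyapunov functions are discrete relatives of that energy. One of our lower bounds borrows the idea of geometrically spaced scales from the path length bounds of Gupta, Balakrishnan and Ramdas [11].

Section 2 fixes the assumptions and Section 3 collects estimates on the regularization. Section 4 determines the convergence thresholds, and Section 5 treats acceleration.

## 2. PRELIMINARIES

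We assume throughout:

(A1) $\Gamma:\mathscr H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous;

(A2) $\Theta:\mathscr H\to\mathbb R$ is convex, $f=\nabla\Theta$ is $L$-Lipschitz continuous, and $0<\lambda L\le1/2$;

(A3) $\Omega=\arg\min\Phi$ is nonempty.

Put $\Phi^*=\min\Phi$ and $u^\dagger=P_\Omega u^g$. By the Baillon–Haddad theorem [12, Chapter 18],

$$\langle fu-fv,u-v\rangle\ge L^{-1}\|fu-fv\|^2. \tag{2.1}$$

We will often use

$$\tfrac12(1-t^2)\le-\log t,\qquad t>0. \tag{2.2}$$

The letters $C$ and $c$ denote positive constants, independent of $n$, which may change from line to line.

**Lemma 2.1.** [13] *Let $x_n\ge0$ and $x_{n+1}\le(1-a_n)x_n+r_n$, where $a_n\in(0,1)$, $a_n\to0$, $\sum a_n=\infty$ and $r_n/a_n\to0$. Then $x_n\to0$.*

## 3. REGULARIZATION

Let $u_\alpha$ be the minimizer of $\Phi+\frac\alpha2\|\cdot-u^g\|^2$.

**Lemma 3.1.** [2, Lemma 3] *The family $\{u_\alpha\}$ is bounded, and $u_\alpha\to u^\dagger$ as $\alpha\to0^+$. Moreover, $\|u_\alpha-u_{\alpha'}\|\le M|\alpha-\alpha'|/\alpha$ for some constant $M$.*

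In this section and the next, we translate the space so that $u^g=0$, and assume

(C1) $\alpha_n=\alpha_1n^{-p}$, with $0<p<1$ and $0<\lambda\alpha_1<1$.

Set

$$a_n=\lambda\alpha_n,\quad z_n=u_{\alpha_n},\quad \Psi_n=\lambda\Phi+\tfrac{a_n}2\|\cdot\|^2,\quad G_n(v)=\Psi_n(v)-\Psi_n(z_n).$$

**Lemma 3.2.** *If $g\in\partial\Psi_n(v)$, then*

$$\frac{a_n}2\|v-z_n\|^2\le G_n(v)\le\frac{\|g\|^2}{2a_n},\qquad G_{n+1}(v)\le G_n(v)+C\Big(\frac{\|g\|}n+\frac{a_n}{n^2}\Big).$$

*Proof.* The first two inequalities follow from strong convexity, and they give $a_n\|v-z_n\|\le\|g\|$. Since $\Psi_n(z_{n+1})\ge\Psi_n(z_n)$,

$$G_{n+1}(v)\le G_n(v)+\tfrac12(a_n-a_{n+1})\big(\|z_{n+1}\|^2-\|v\|^2\big).$$

Here $0<a_n-a_{n+1}\le Ca_n/n$. By Lemma 3.1,

$$\|z_{n+1}\|^2-\|v\|^2\le2\|z_{n+1}\|\,\|v-z_{n+1}\|\le C(\|v-z_n\|+1/n).$$

The last inequality of the lemma follows. □

## 4. REGULARIZATION PROXIMAL METHOD WITH LONG INERTIAL STEPS

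We write $s_n=\|u_n-u_{n-1}\|$, so that $u_n-u_{n-1}=s_ne_n$.

---

**Algorithm 1**

**Initialization:** Choose $u_0,u_1\in\mathscr H$, an integer $N\ge1$, lengths $\mu_{i,n}>0$ and parameters $\alpha_n\ge0$.

**Iterative Steps:** For $n\ge1$:

**Step 1.** $w_n=u_n+\sum_{i=1}^{\min\{n,N\}}\mu_{i,n}e_{n-i+1}$.

**Step 2.** $v_n=\operatorname{prox}_{\lambda\Gamma}\big(w_n-\lambda(fw_n+\alpha_n(w_n-u^g))\big)$.

**Step 3.** $u_{n+1}=v_n-h_n$, where $h_n=\lambda(fv_n-fw_n)$.

---

Put $y_n=w_n-u_{n+1}=w_n-v_n+h_n$. The first lemma holds for all choices of the parameters.

**Lemma 4.1.** (i) $\langle y_n,h_n\rangle\le-\|h_n\|^2$; *in particular,* $\|h_n\|\le\|y_n\|$.

(ii) $b_n:=y_n-\lambda\alpha_n(w_n-u^g)\in\lambda\partial\Phi(v_n)$.

(iii) *For $n\ge2$,*

$$\langle y_n,v_n-v_{n-1}\rangle+\|h_n\|^2-\|h_{n-1}\|^2\le\tfrac12\big(\|w_n-u_n\|^2-s_{n+1}^2\big)-\tfrac14\|y_n\|^2.$$

*Proof.* By (2.1), $\langle h_n,v_n-w_n\rangle\ge2\|h_n\|^2$, which is (i). Item (ii) is the optimality condition of Step 2.

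For (iii), write $v_n-v_{n-1}=(u_{n+1}-u_n)+h_n-h_{n-1}$. Then use (i) together with

$$2\langle y_n,u_{n+1}-u_n\rangle=\|w_n-u_n\|^2-s_{n+1}^2-\|y_n\|^2,\qquad -\langle y_n,h_{n-1}\rangle\le\tfrac14\|y_n\|^2+\|h_{n-1}\|^2.\quad\square$$

Item (i) gives $\langle w_n-v_n,y_n\rangle\ge\|y_n\|^2$. Hence Algorithm 1 is exactly (1.2) with $r=\sigma=1$.

For the rest of this section, we assume (C1) and

(C2) $N=1$ and $\mu_n:=\mu_{1,n}=\mu_1n^{-q}$, with $q>0$.

Put $\nu_n=(1-a_n)\mu_n$. We begin with a line.

**Proposition 4.1.** *Assume* (C1)–(C2). *Let $\Theta=0$ and let $\Gamma$ be the indicator function of a line. Suppose that $u_0$ and $u_1$ do not both project onto $u^\dagger$. Then $u_n\to u^\dagger$ if and only if $q>p$.*

*Proof.* Let $e$ be a unit vector along the line and $x_n=\langle u_n,e\rangle$. Then $u_n=u^\dagger+x_ne$ for $n\ge2$, and

$$x_{n+1}=(1-a_n)x_n+\nu_n\langle e_n,e\rangle.$$

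If $q>p$, Lemma 2.1 gives $x_n\to0$.

Let $q\le p$ and suppose that $x_n\to0$. The equalities $x_{n+1}=x_n=0$ imply $x_{n-1}=0$, so no two consecutive terms vanish. For $n\ge3$,

$$x_{n+1}-x_n=\nu_n\operatorname{sign}(x_n-x_{n-1})-a_nx_n.$$

Thus the increments are not eventually zero. For large $n$ we also have $a_n|x_n|\le\nu_n/2$. From some index on, the increments therefore have the same sign and modulus at least $\nu_n/2$. This contradicts $\sum\nu_n=\infty$. □

We now replace the line by a plane, through the following condition.

(C3) $\Omega$ contains a translate of a two-dimensional subspace $V$. The vectors $P(u_0-u^g)$ and $P(u_1-u^g)$ are linearly independent, where $P$ is the orthogonal projection onto $V$.

The condition on $(u_0,u_1)$ holds on an open dense set. Define

$$\ell_n=|\det(Pu_n,Pe_n)|,\qquad D_n=\|u_{n+1}-z_n\|,$$

where the determinant is taken in an orthonormal basis of $V$. The number $\ell_n$ is an angular momentum.

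**Lemma 4.2.** *Under* (C1)–(C3), *the numbers $s_n$ and $\ell_n$ are positive, and*

$$\ell_{n+1}/\ell_n=\nu_n/s_{n+1},\qquad \ell_{n+1}\le D_n.$$

*Proof.* Let $z+V\subset\Omega$ and $b\in\partial\Phi(u)$. Then $\langle b,u-z-x\rangle\ge0$ for all $x\in V$, so $Pb=0$. Applying this to $b_n$ and to $-a_nz_n\in\lambda\partial\Phi(z_n)$, we get

$$Pu_{n+1}=(1-a_n)Pu_n+\nu_nPe_n,\qquad Pz_n=0.$$

Consequently, $s_{n+1}\ell_{n+1}=|\det(Pu_n,Pu_{n+1})|=\nu_n\ell_n$. Positivity follows by induction from $s_1\ell_1=|\det(Pu_0,Pu_1)|>0$. Finally, $\ell_{n+1}\le\|Pu_{n+1}\|\le D_n$. □

By Lemma 4.1,

$$g_n:=b_n+a_nv_n=(1-a_n)y_n+a_nh_n\in\partial\Psi_n(v_n),\qquad \|g_n\|\le\|y_n\|.$$

Set

$$\xi_n=\frac{\|y_n\|}{\mu_n},\qquad U_n=\frac{G_n(v_n)+\|h_n\|^2}{\nu_n^2},\qquad \eta_n=\frac1n+\frac{\xi_{n-1}^2+\xi_n^2}{na_n}+\frac{\xi_{n-1}+a_n}{n\nu_n}+\frac{a_n}{n^2\nu_n^2}.$$

Lemma 3.2 and the bound $D_n^2\le2\|v_n-z_n\|^2+2\|h_n\|^2$ give

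$$U_n\le C\xi_n^2/a_n,\qquad D_n^2\le4\nu_n^2U_n/a_n. \tag{4.1}$$

The next lemma accounts for the variation of the parameters.

**Lemma 4.3.** (i) *For $n\ge2$,*

$$U_n-U_{n-1}\le\nu_n^{-2}\big[\Psi_n(v_n)-\Psi_n(v_{n-1})+\|h_n\|^2-\|h_{n-1}\|^2\big]+C\eta_n.$$

(ii) *Let $\varepsilon_n=n^{-\delta}$ with $0\le\delta<1-p$, and let $\vartheta>0$. For large $n$,*

$$\eta_n\le\vartheta\varepsilon_n(\xi_{n-1}^2+\xi_n^2)+C_\vartheta\big(n^{-p-\delta}+n^{2q+\delta-2}\big).$$

*Proof.* (i) The number $\nu_n^2U_n$ equals the bracket plus $G_n(v_{n-1})+\|h_{n-1}\|^2$. By Lemma 3.2, the latter sum is at most

$$\nu_{n-1}^2U_{n-1}+C(\mu_n\xi_{n-1}/n+a_n/n^2).$$

Now use $\nu_{n-1}/\nu_n=1+O(1/n)$ and (4.1).

(ii) Since $n\varepsilon_na_n\to\infty$, the first two terms of $\eta_n$ are $o(\varepsilon_na_n)$ and $o(\varepsilon_n)(\xi_{n-1}^2+\xi_n^2)$. The third is at most

$$\tfrac12\vartheta\varepsilon_n(\xi_{n-1}^2+a_n^2)+(\vartheta\varepsilon_nn^2\nu_n^2)^{-1}.$$

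The fourth is $O(n^{2q-2})$. □

**Theorem 4.1.** *Assume* (A1)–(A3) *and* (C1)–(C3).

(i) *If $q\le p/2$, then $\{u_n\}$ does not converge strongly.*

(ii) *If $q>1/2$, then $u_n\to u^\dagger$.*

(iii) *If $\Theta=0$ and $q>p/2$, then $u_n\to u^\dagger$.*

*In particular, for $\Theta=0$, the sequence $\{u_n\}$ converges strongly if and only if $q>p/2$.*

*Proof.* **Step 1: an energy estimate.** We have

$$\Psi_n(v_n)-\Psi_n(v_{n-1})\le\langle g_n,v_n-v_{n-1}\rangle,$$

where $\|g_n-y_n\|\le2a_n\|y_n\|$ and $\|v_n-v_{n-1}\|\le\mu_n+2\|y_n\|+\|y_{n-1}\|$. By Lemma 4.1(iii), the bracket in Lemma 4.3(i) is therefore at most

$$\tfrac12(\nu_n^2-s_{n+1}^2)-\tfrac14\|y_n\|^2+Ca_n\mu_n^2(1+\xi_{n-1}^2+\xi_n^2).$$

Using (2.2) and Lemma 4.2, we obtain

$$U_n-U_{n-1}-\log\frac{\ell_{n+1}}{\ell_n}\le-\tfrac14\xi_n^2+Ca_n(1+\xi_{n-1}^2+\xi_n^2)+C\eta_n.$$

Apply Lemma 4.3(ii) with $\delta=0$ and small $\vartheta$, and sum. This yields

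$$U_n-\log\ell_{n+1}+\tfrac1{10}\sum_{j\le n}\xi_j^2\le C\sum_{j\le n}\big(j^{-p}+j^{2q-2}\big). \tag{4.2}$$

If $q>p/2$, then $\nu_n^2/a_n\to0$, and Lemma 4.2 and (4.1) give

$$\log\ell_{n+1}\le D_n^2\le U_n/4\quad\text{for large } n. \tag{4.3}$$

For $q>1/2$, it follows that $U_n\le C(n^{1-p}+n^{2q-1})$. Then (4.1) gives $D_n^2\le C(n^{1-2q}+n^{p-1})\to0$. Since $z_n\to u^\dagger$, this proves (ii).

**Step 2: proof of (i).** Suppose that $q\le p/2$ and $u_n\to\bar u$. Then $\ell_n$ is bounded, so (4.2) gives $\sum_{j\le n}\xi_j^2\le Cn^{1-p}$. By the Cauchy–Schwarz inequality,

$$\sum_{j=n}^{2n}\xi_j\le Cn^{1-p/2}.$$

Since $y_j=\mu_je_j-s_{j+1}e_{j+1}$, we have $|s_{j+1}/\mu_j-1|\le\xi_j$ and $\|e_{j+1}-e_j\|\le2\xi_j$. Let $r_n=\sup_{j\ge n}\|u_j-\bar u\|$. For large $n$, summation by parts gives

$$cn^{1-q}\le\sum_{j=n}^{2n}s_{j+1}=\sum_{j=n}^{2n}\langle u_{j+1}-u_j,e_{j+1}\rangle\le r_n\Big(2+2\sum_{j=n}^{2n}\xi_j\Big)\le Cr_nn^{1-p/2}.$$

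Hence $r_n\ge c$, which contradicts $r_n\to0$.

**Step 3: two finer inequalities.** To prove (iii), we must reduce the term $\sum j^{-p}$ in (4.2). Let $\Theta=0$, so that $h_n=0$ and $v_n=u_{n+1}$. For a large index $n$, write $a=a_n$, $\gamma=1-a/2$ and

$$\tau=\frac{s_{n+1}}{\nu_n}-1,\qquad t_n=\frac{s_{n+2}}{\nu_n}-1,\qquad \zeta=e_n+e_{n+2}-2\gamma e_{n+1},$$

$$\kappa=\gamma-\langle e_n,e_{n+1}\rangle,\qquad \kappa'=\gamma-\langle e_{n+1},e_{n+2}\rangle.$$

Note that $\tau,t_n>-1$, that $|\kappa|,|\kappa'|\le2$, and that $(1+|\tau|)/n\le C(1+\xi_n)/n\le C\eta_n$.

Here $g_n=\nu_ne_n-(1-a)s_{n+1}e_{n+1}$. Strong convexity gives

$$\Psi_n(u_{n+1})-\Psi_n(u_n)\le\langle g_n,s_{n+1}e_{n+1}\rangle-\tfrac a2s_{n+1}^2=\nu_ns_{n+1}(\gamma-\kappa)-\gamma s_{n+1}^2.$$

By Lemma 4.3(i),

$$U_n-U_{n-1}\le-\gamma(\tau+\tau^2)-\kappa-\tau\kappa+C\eta_n. \tag{4.4}$$

The second inequality comes from the monotonicity of $\partial\Gamma$, which gives $\langle b_{n+1}-b_n,e_{n+2}\rangle\ge0$. Since $b_n=\nu_ne_n-s_{n+1}e_{n+1}-a_nu_n$,

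$$b_{n+1}-b_n=\big(\nu_{n+1}+(1-a)s_{n+1}\big)e_{n+1}-s_{n+2}e_{n+2}-\nu_ne_n+(a_n-a_{n+1})u_{n+1}.$$

By Lemma 3.2, $a_n\|u_{n+1}\|\le Ca_n+\|g_n\|$. The last term therefore has norm at most $C\nu_n\eta_n$. Dividing by $\nu_n$ and using $\nu_{n+1}/\nu_n=1+O(1/n)$, we find

$$1+t_n\le\big(2\gamma+(1-a)\tau\big)(\gamma-\kappa')-\langle e_n,e_{n+2}\rangle+C\eta_n.$$

Expanding $\|\zeta\|^2$ shows that

$$-\langle e_n,e_{n+2}\rangle=1-2\gamma^2+2\gamma(\kappa+\kappa')-\tfrac12\|\zeta\|^2.$$

Hence

$$t_n\le(1-a)\tau(\gamma-\kappa')+2\gamma\kappa-\tfrac12\|\zeta\|^2+C\eta_n. \tag{4.5}$$

**Step 4: combining them.** Since $q>p/2$, we can choose $\delta$ with $\max\{0,1-2q\}<\delta<1-p$. Put

$$\varepsilon_n=n^{-\delta},\qquad \beta_n=\frac{1-\varepsilon_n}{2\gamma},\qquad \omega_n=\gamma+\beta_n\big(1-(1-a)\gamma\big).$$

Then $\beta_n\to1/2$ and $\omega_n\to1$, and both sequences have increments $O(1/n)$.

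Let $\psi(\tau)=\tau-\log(1+\tau)\ge0$. By Lemma 4.2, $-\tau=\log(\ell_{n+1}/\ell_n)-\psi(\tau)$. Adding $\beta_n$ times (4.5) to (4.4), we get

$$U_n-U_{n-1}+\beta_n(t_n-\tau)-\omega_n\log\frac{\ell_{n+1}}{\ell_n}\le B-\varepsilon_n\kappa+C\eta_n, \tag{4.6}$$

where

$$B=-\omega_n\psi(\tau)-\gamma\tau^2-\tau\chi-\tfrac12\beta_n\|\zeta\|^2,\qquad \chi=\kappa+\beta_n(1-a)\kappa'.$$

We claim that $B\le-\tau^2/20$ for large $n$. Direct computation gives

$$\langle\zeta,e_{n+1}\rangle=-(\kappa+\kappa'),\qquad \langle\zeta,e_{n+2}-e_n\rangle=2\gamma(\kappa'-\kappa).$$

Thus $|\kappa+\kappa'|\le\|\zeta\|$ and $|\kappa-\kappa'|\le\|\zeta\|/\gamma$. Since $\kappa+\frac12\kappa'=\frac34(\kappa+\kappa')+\frac14(\kappa-\kappa')$, it follows that $|\chi|\le(1+o(1))\|\zeta\|$. Also $|\chi|\le3$, because $\beta_n(1-a)\le1/2$. There are two cases.

- If $\tau\le4$, then $\psi(\tau)\ge\tau^2/10$ and $|\tau\chi|-\frac12\beta_n\|\zeta\|^2\le(1+o(1))\tau^2$.
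- If $\tau>4$, then $|\tau\chi|\le\frac34\tau^2$.

The claim follows in both cases.

Next, with $k=\kappa+a/2\in[0,2]$, we have

$$\xi_n^2=\big(a-(1-a)\tau\big)^2+2(1-a)(1+\tau)k\le2a^2+3\tau^2+4k\le3\tau^2+4\kappa+4a.$$

Therefore $B-\varepsilon_n\kappa\le-\varepsilon_n\xi_n^2/4+\varepsilon_na_n$ for large $n$.

**Step 5: proof of (iii).** Define

$$E_n=\frac{U_n+\beta_nt_n}{\omega_n}-\log\ell_{n+1}.$$

We have $t_{n-1}=\tau+O((1+|\tau|)/n)$. Hence $E_n-E_{n-1}$ differs from the left side of (4.6), divided by $\omega_n$, by $O((U_{n-1}+1+|\tau|)/n)$. By (4.1), this is $O(\eta_n)$. So, for large $n$,

$$E_n-E_{n-1}\le-\tfrac15\varepsilon_n\xi_n^2+C\varepsilon_na_n+C\eta_n.$$

Apply Lemma 4.3(ii) with small $\vartheta$, use $\varepsilon_n\le\varepsilon_{n-1}$, and sum. The terms in $\xi_j^2$ are absorbed, and

$$E_n\le C\big(n^{1-p-\delta}+n^{2q+\delta-1}\big).$$

By (4.3), $E_n\ge U_n/4-1$ for large $n$. Now (4.1) gives

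$$D_n^2\le C\big(n^{1-2q-\delta}+n^{p+\delta-1}\big)\to0.$$

Since $z_n\to u^\dagger$, the proof is complete. □

**Remark 4.1.** Take $\Phi=0$ and freeze the parameters. On a line, the iterates climb to distance $\nu/a$ from the solution. In a plane, there is a circular orbit of radius $\nu/\sqrt a$, on which $\tau$, $\kappa$ and $\zeta$ vanish. These two distances explain the two thresholds.

**Remark 4.2.** The plane in (C3) exists when $\Phi(u)=\varphi(Ku)$ with $K$ linear and $\dim\ker K\ge2$. For an arbitrary $\Phi$, one can run Algorithm 1 on $\mathscr H\times\mathbb R^2$, with objective $(u,x)\mapsto\Phi(u)$, anchor $(u^g,0)$ and linearly independent $x_0,x_1$. Items (ii) and (iii) then give $u_n\to u^\dagger$ for all $u_0,u_1$.

We do not know whether (iii) extends to $\Theta\ne0$ or to $N\ge2$.

## 5. APPLICATIONS TO ACCELERATION

In this section, $\alpha_n=0$, $u_0=u_1$ and $\operatorname{dist}(u_1,\Omega)\le R$ with $R>0$. Conditions (C1)–(C3) are not assumed.

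### 5.1. One inertial term

**Theorem 5.1.** *Assume* (A1)–(A3), *and let $N=1$ and $\mu_{1,j}=\mu$ for all $j$. Then, for every $n\ge1$,*

$$\min_{j\le n}\Phi(v_j)-\Phi^*\le\frac1\lambda\max\Big\{2\mu^2,\ \frac{16R^2}n\exp\Big(-\frac{n^2\mu^2}{32R^2}\Big)\Big\}.$$

*Proof.* Let $z=P_\Omega u_1$, and put

$$X_j=\frac{\lambda(\Phi(v_j)-\Phi^*)+\|h_j\|^2}{\mu^2},\qquad t_j=\frac{s_{j+1}}\mu.$$

We may suppose that $X_j>2$ for all $j\le n$. With $K=4R^2/(n\mu^2)$, it suffices to show that $\min_{j\le n}X_j\le4Ke^{-n/(8K)}$.

Since $y_j\in\lambda\partial\Phi(v_j)$, Lemma 4.1 gives

$$\langle y_j,u_{j+1}-z\rangle\ge\mu^2X_j\quad(j\ge1),\qquad X_j-X_{j-1}\le\tfrac12(1-t_j^2)\quad(j\ge2). \tag{5.1}$$

Define $\pi_1=0$ and $\pi_j=1+\langle z-u_j,e_j\rangle/\mu$ for $j\ge2$. Set $\Pi_j=\pi_j+X_j-1$. From $s_{j+1}e_{j+1}=\mu e_j-y_j$ and (5.1),

$$\mu^2t_j\pi_{j+1}=\mu s_{j+1}+\langle z-u_{j+1},\mu e_j-y_j\rangle\ge\mu\langle z-u_j,e_j\rangle+\mu^2X_j\ge\mu^2\Pi_j. \tag{5.2}$$

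By induction, $\Pi_j>1$, $t_j>0$ and $\pi_{j+1}>0$ for $j\le n$. Moreover,

$$\|u_j-z\|^2-\|u_{j+1}-z\|^2=\mu^2(2t_j\pi_{j+1}-2t_j+t_j^2)\ge\mu^2(2\Pi_j-1)\ge\mu^2\Pi_j.$$

Hence $\sum_{j\le n}\Pi_j\le nK/4$. In particular, $K>4$ and $\min X_j\le K/4+1$, which settles the case $n\le6$.

Let $n\ge7$, and put $Q_j=X_{j-1}+\log(K/\Pi_j)$ for $2\le j\le n$. By (2.2), (5.1) and (5.2),

$$Q_{j-1}-Q_j\ge\log\frac{\Pi_j}{\pi_j}\ge\frac{X_j-1}{\Pi_j}>0,\qquad 3\le j\le n.$$

Call an even index $j\in[4,n]$ *good* if $\Pi_{j-1}\le K$ and $\Pi_j\le K$. At most $n/4$ indices have $\Pi_j>K$, so the number $M$ of good indices is at least $n/4-3/2>0$.

For a good index $j$, we have $X_{j-1}\le Q_j\le K+1+\log K\le2K$ and

$$Q_{j-2}-Q_j\ge\frac{X_{j-1}-1+K/\Pi_j}K\ge\frac{Q_j}K.$$

Thus $Q$ decreases by a factor at least $1+1/K$ from one good index to the next. At the last good index,

$$X_{j-1}\le2K(1+1/K)^{1-M}\le4Ke^{-n/(8K)}.\quad\square$$

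### 5.2. Lower bounds and several inertial terms

Given the lengths, let $W_n$ be the supremum of $\min_{j\le n}\Phi(v_j)-\Phi^*$ over all spaces, problems and starting points allowed in this section.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following properties.*

(i) *For any $N$ and any lengths with $\sum_{j\le n}\sum_i\mu_{i,j}\le\Lambda$,*

$$W_n\ge\frac{cR^2}{\lambda n}\,e^{-72\Lambda^2/R^2}.$$

(ii) *If $N=1$ and $\mu_{1,j}=\mu$, then $W_n\ge c\min\{\mu,R\}^2/\lambda$.*

(iii) *If $N\ge2$ and $\mu_{i,j}=\mu_i$, then $W_n\ge cR\min\{\mu_1,\mu_2,R\}/\lambda$.*

*Proof.* In all three examples $\Theta=0$, so $v_j=u_{j+1}$. By scaling, we take $\lambda=1$, with $R=1$ in (i) and (ii), and $R=3$ in (iii).

(i) Let $m=\lceil36(\Lambda+1)^2\rceil$, $\rho=m^{-1/2}$ and $\beta_l=2^{1-l}/n$. On $\mathbb R^m$, take

$$\Gamma(u)=\sum_l\beta_l(\rho-u^l)\quad\text{if all } u^l\le\rho,\qquad \Gamma(u)=+\infty\quad\text{otherwise},$$

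and start at $0$. Then $u_{j+1}^l=\min\{\rho,w_j^l+\beta_l\}$.

Write $w_j=u_j+\sum_i\theta_{i,j}(u_{j-i+1}-u_{j-i})$ with $\theta_{i,j}\ge0$. Define a nondecreasing sequence by $T_0=T_1=0$ and

$$T_{j+1}=T_j+1+\sum_i\theta_{i,j}(T_{j-i+1}-T_{j-i}).$$

Induction gives $u_j^l=\min\{\rho,\beta_lT_j\}$.

Put $S_j=\max\{T_j,n\rho\}$. Suppose that $u_j^m<\rho$, and let $l$ be the first index with $u_j^l<\rho$. Then

$$\beta_lS_j\ge\rho/2,\qquad \beta_l(T_{j+1}-T_j)=w_j^l-u_j^l+\beta_l\le\|w_j-u_j\|+1/n.$$

Hence $\log(S_{j+1}/S_j)\le2\sqrt m\,(\|w_j-u_j\|+1/n)$. By induction on $j\le n$,

$$u_{j+1}^m\le\beta_mS_{j+1}\le\rho\,2^{1-m}e^{2\sqrt m(\Lambda+1)}\le\rho\,2^{1-m}e^{m/3}\le\rho/2.$$

Every gap is therefore at least $\beta_m\rho/2\ge e^{-m}/n$. Finally, $m\le72\Lambda^2+73$.

(ii) Let $\rho=\min\{\mu/2,1\}$ and $\Gamma(u)=\frac\rho2|u-\rho|$ on $\mathbb R$, and start at $0$. Then $u_2=\rho/2$, $u_3=\mu\ge2\rho$, and $u_{j+1}=u_j+\mu-\rho/2$ for $j\ge3$. Every gap is at least $\rho^2/4$.

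(iii) Let $\beta=\frac15\min\{\mu_1,\mu_2,1\}$ and $\mathscr C=\{(x,y):x\le2,\ x+y\ge2\}$. Take $\Gamma(x,y)=2-x+\beta y$ on $\mathscr C$ and $+\infty$ elsewhere. The minimizer is $(2,0)$, and we start at $(-1,0)$. Then

$$u_{j+1}=P_{\mathscr C}\big(w_j+(1,-\beta)\big),\qquad u_2=(1+\beta/2,\,1-\beta/2).$$

The vector $e_2$ has positive coordinates, and its second coordinate exceeds $1/3$.

We claim that, for $j\ge2$, the point $u_{j+1}$ has first coordinate $2$ and a larger second coordinate than $u_j$. If this holds up to $u_j$, all directions so far have nonnegative coordinates. The first coordinate of $w_j+(1,-\beta)$ is then at least $2$. The second coordinate of $w_j-u_j$ is at least:

- $\mu_1/3$ for $j=2$;
- $\mu_2/3$ for $j=3$;
- $\mu_1$ for $j\ge4$, because then $e_j=(0,1)$.

Each bound exceeds $\beta$, which proves the claim. Every gap is therefore at least $\beta(1-\beta/2)\ge0.9\beta$. □

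**Corollary 5.1.** *Let $n\ge2$, in the setting of this section.*

(i) *If the lengths are summable, then $W_n\ge c'R^2/(\lambda n)$, where $c'>0$ depends only on the ratio of their sum to $R$.*

(ii) *For $N=1$ and a constant length $\mu$, there is an absolute constant $c>0$ such that*

$$\frac{cR^2\log n}{\lambda n^2}\le\inf_{\mu>0}W_n\le\frac{64R^2\log n}{\lambda n^2}.$$

(iii) *For $N\ge2$ and constant lengths $\mu_i=\theta_i\mu$, with fixed positive weights $\theta_i$ of sum $1$, we have $\inf_{\mu>0}W_n\ge c'R^2/(\lambda n)$, where $c'>0$ depends only on the weights.*

*Proof.* Item (i) follows from Theorem 5.2(i).

For the upper bound in (ii), take $\mu=R\sqrt{32\log n}/n$ in Theorem 5.1. For the lower bound, if $\mu\le R\sqrt{\log n}/(12n)$, then Theorem 5.2(i) gives $W_n\ge cR^2n^{-3/2}/\lambda$. Otherwise, Theorem 5.2(ii) applies.

For (iii), use Theorem 5.2(i) if $\mu\le R/n$, and Theorem 5.2(iii) otherwise. □
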